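# Sharp sampling thresholds for correlation between latent processes under martingale noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura and Yoshida [9] estimated the correlation between two latent Itô processes from $b_n$ equidistant observations of $a_n\int_0^\cdot X_s\,ds+M^n$. Kimura [8] supplied the variance estimators needed for a confidence interval. Both works require $b_n^{5/2}/a_n\to0$. We determine how far this can be relaxed when the martingale $M^n$ is only known to have total bracket $O_p(a_n)$.

The condition is necessary for any estimator to have their limit law throughout this class. Polynomials of bounded degree can estimate the integrated covariance, or the matrix $\Gamma$ in the asymptotic variance, at rate $b_n^{-1/2}$ if and only if $b_n^{5/2}=O(a_n)$. For unrestricted estimators the exact condition is $b_n^2=O(a_n)$, and a clipped recursive filter attains it. If $b_n^2/a_n\to0$ and the limit is nondegenerate, the filter with a slowly growing clipping level also gives an asymptotically exact confidence interval. When $b_n^{5/2}/a_n\not\to0$, its variance meets a lower bound, proved in a Gaussian submodel, for estimators whose normal limit does not depend on the noise.

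## 1 Introduction

In high frequency data, the noise limits how finely one can sample when estimating a correlation. Corrections for noise include autocovariance terms (Zhou [16]), sub-sampling (Zhang et al. [15]) and pre-averaging (Jacod et al. [6]). With nonrandom tuning, all of these are quadratic forms in the data. For heavy-tailed noise there are local M-estimators (Mykland and Zhang [12]) and truncated pre-averages (Shin et al. [13]). The latter work treats i.i.d. noise and reaches the classical rate with four moments.

Motivated by the intensities of order flows, Kimura and Yoshida [9] considered a model in which the process of interest is seen only through its time integral. On a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},P)$, let
$$
X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dw_s,\qquad Y^n_t=a_n\int_0^tX_s\,ds+M^n_t
$$
be two-dimensional, with $w$ a Wiener process. The data are $Y^n_{t_k}$ for $t_k=k/b_n$, $0\le k\le b_n$, where $a_n,b_n\to\infty$. Put
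$$
c_t=\sigma_t\sigma_t^\star,\qquad V=\int_0^1c_t\,dt,\qquad R=\operatorname{cor}(V)=\frac{V^{12}}{\sqrt{V^{11}V^{22}}}.
$$

We write $x^\otimes=xx^\star$ and identify a symmetric matrix with its entries $(1,2),(1,1),(2,2)$. For $p=(\alpha,\beta)$ and $q=(\alpha',\beta')$, let
$$
f^{pq}(c)=\tfrac12\big(c^{\alpha\alpha'}c^{\beta\beta'}+c^{\alpha\beta'}c^{\beta\alpha'}\big),\qquad
\Gamma=\int_0^1f(c_t)\,dt,\qquad
\Xi=\tfrac94\,\nabla\!\operatorname{cor}(V)^\star\,\Gamma\,\nabla\!\operatorname{cor}(V).
$$
For constant $c$, $\Xi=\frac98(1-R^2)^2$.

Let $\tilde Y_k=b_n(Y^n_{t_k}-Y^n_{t_{k-1}})/a_n$ and $S_n=\sum_k(\tilde Y_k-\tilde Y_{k-1})^\otimes$. When $b_n^{5/2}/a_n\to0$, the results of [9] are $S_n\to^p\frac23V$ and
$$
\sqrt{b_n}\,\big(\operatorname{cor}(S_n)-R\big)\to^{d_s}\Xi^{1/2}\zeta. \tag{1.1}
$$
Here $d_s$ denotes stable convergence, and $\zeta$ is standard normal and independent of $\mathcal F$.

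Under the same condition, Kimura [8] estimated $\Gamma$ consistently by quartic forms. To obtain the rate $b_n^{-1/2}$, he assumed either $b_n^3/a_n\to0$ or a fourth moment bound on the noise.

Later, Stoltenberg et al. [14] studied a two-scale quadratic estimator whose windows correspond here to $b_n\asymp a_n^{1/2}$. Their central limit theory assumes convergence of the rescaled noise, a Lindeberg condition and regular bracket densities. This suggests that the exponent $5/2$ might merely reflect an uncorrected bias.

We show that, when only the total size of the noise is controlled, $5/2$ is a real threshold in two senses. Beyond it, no estimator retains (1.1), and no polynomial estimator of bounded degree retains even the rate for $V$ or $\Gamma$. We then construct a nonpolynomial estimator that reaches the exponent $2$, which is the limit for all estimators. The lower bounds use Gaussian noises allowed in [8, 9]. They concern the general martingale model, not its doubly stochastic Poisson submodel.

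Several ingredients have precedents.

- The lower bound of order $a_n^{-1/4}$ adapts the phenomenon found by Gloter and Jacod [4].
- The variance cost of allowing for a vanishing noise was observed for point observations by Aït-Sahalia et al. [1].
- A gap between quadratic and nonquadratic estimators appears in the Gaussian sequence model in Cai and Low [3].
- Clipped filters go back to Masreliez and Martin [11], and cubic Lyapunov functions for saturated systems appear in Liu et al. [10].
- Estimating functionals by inserting local covariance estimates follows Jacod and Rosenbaum [7].

Section 2 gives the conditions. Section 3 defines the estimators and states the upper and lower bounds, which are proved in Section 4. Section 5 works out an example.

## 2 Assumptions

Write $I_k=(t_{k-1},t_k]$ and $\Delta_kZ=Z_{t_k}-Z_{t_{k-1}}$. The upper bounds use two conditions.

**[A]** The drift $\mu$ is càdlàg and adapted. The volatility $\sigma$ is a continuous Itô process with càdlàg adapted coefficients.

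**[M]** $M^n$ is a locally square integrable martingale with $M^n_0=0$ and $\operatorname{tr}\langle M^n\rangle_1=O_p(a_n)$.

The lower bounds use a submodel.

**[G]** $X_t=X_0+c^{1/2}w_t$, with $X_0$ a known vector and $c$ a constant positive definite matrix. The noise is $M^n=\int_0^\cdot\varsigma_n(t)\,dw'_t$, where $w'$ is a two-dimensional Wiener process independent of $w$, $\varsigma_n$ is nonrandom, and $\int_0^1|\varsigma_n|^2dt=O(a_n)$.

We call a noise sequence in [G] *evenly spread* if each $\varsigma_n$ is constant in time. We call it *concentrated* if each $\varsigma_n$ vanishes outside at most two intervals $I_k$, which may depend on $n$.

**Remark 2.1.** Condition [A] is that of [8]. Condition [M] follows from condition (ii′) of [8], namely $E\sum_k|\Delta_kM^n|^2=O(a_n)$, when $M^n$ is a true martingale. We use the bracket because, for a mere local martingale, a bound on the sampled increments does not make them centered.

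We need neither the bound (iii) on $d\langle M^n,w\rangle/dt$ nor the fourth moment condition [C] of [8]. Every counting process with intensity $a_nX$ satisfies [M].

**Remark 2.2.** Model [G] satisfies [A], [M], and conditions (ii), (ii′) and (iii) of [8]. Evenly spread noise also satisfies [C].

## 3 Results

We often drop the index $n$. Set
$$
g=3-\sqrt3,\qquad \lambda=1-g,\qquad v_*=1+2/\sqrt3,\qquad m=\lfloor\sqrt b\rfloor .
$$

### 3.1 Filter based estimators

Let $\psi_\tau$ clip each coordinate to $[-\tau,\tau]$, where $\tau=\tau_n\in[1,\infty]$ is nonrandom. From $y_k=\sqrt b\,\tilde Y_k$, compute a clipped forward filter and a linear backward filter:
$$
\begin{aligned}
z_m&=\frac1m\sum_{k=1}^my_k,& z_k&=z_{k-1}+\psi_\tau\big(g(y_k-z_{k-1})\big)&&(m<k\le b),\\
z'_{b-1}&=y_b,& z'_k&=z'_{k+1}+g(y_{k+1}-z'_{k+1})&&(k<b-1).
\end{aligned}
$$
The basic statistic measures how much one forward step reduces the squared distance to the backward filter:
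$$
\xi_k=(z'_k-z_{k-1})^\otimes-(z'_k-z_k)^\otimes\qquad(m<k<b).
$$
With gain $1$ and no clipping, this would be the summand of Zhou's estimator. Clipping biases the forward filter, but identity (4.5) below holds whatever steps that filter takes. Bounded steps ensure that the noise in the backward filter is multiplied only by bounded predictable factors.

Let $J=\lfloor b/m\rfloor-1$. For $2\le j\le J$, define
$$
\phi_j(k)=(1-|k/m-j|)_+,\qquad \hat c_j=\frac1m\sum_k\phi_j(k)\xi_k.
$$
Take weights $\omega_j=m/b$, except for $\omega_2=5m/(2b)$ and $\omega_J=1-(J-\frac12)m/b$. Our estimators are
$$
\hat V=\sum_j\omega_j\hat c_j,\qquad \hat\Gamma=\sum_j\omega_jf(\hat c_j).
$$
We obtain $\hat R$ and $\hat\Xi$ by inserting these in the formulas for $R$ and $\Xi$. Expressions that are undefined, on events of vanishing probability, may be set to zero.

### 3.2 Convergence of the estimators

**Theorem 3.1.** *Assume [A] and [M].*

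*(a) If $\tau_n^2b_n^2/a_n=O(1)$, then $\hat V=V+O_p(b_n^{-1/2})$ and $\hat\Gamma=\Gamma+O_p(b_n^{-1/2})$.*

*(b) If $\tau_n\to\infty$ and $\tau_n^2b_n^2/a_n\to0$, then $\sqrt{b_n}(\hat V-V)\to^{d_s}(2v_*\Gamma)^{1/2}\zeta$, with $\zeta$ three-dimensional.*

*(c) If $\tau_n=\infty$ and $b_n^{5/2}=O(a_n)$, the conclusion of (a) holds. In this case $\hat V$ is quadratic and $\hat\Gamma$ is quartic in the data.*

**Corollary 3.2.** *Assume [A], [M] and $V^{11}V^{22}>0$ a.s. Under the condition of (a), $\hat R-R$ and $\hat\Xi-\Xi$ are $O_p(b_n^{-1/2})$. Under the conditions of (b),*
$$
\sqrt{b_n}(\hat R-R)\to^{d_s}\big(\tfrac89v_*\Xi\big)^{1/2}\zeta .
$$
*If moreover $\Xi>0$ a.s., and $q_\alpha$ is the standard normal $(1-\alpha/2)$-quantile, then*
$$
\hat R\pm q_\alpha\sqrt{8v_*\hat\Xi/(9b_n)} \tag{3.1}
$$
*contains $R$ with probability tending to $1-\alpha$.*

*The conclusions under (b) persist if the filters are run on the raw increments $\Delta_kY^n$ with clipping level $\tau_n2^{\lceil\log_2\hat s\rceil}$, where $\hat s^2=b_n^{-1}\sum_k|\Delta_kY^n-\Delta_{k-1}Y^n|^2$.*

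A sequence $\tau_n$ as in (b) exists whenever $b_n^2/a_n\to0$. With $\tau_n=\log b_n$, the last version of the interval does not use the value of $a_n$. We do not claim a confidence interval at the boundary $b_n^2\asymp a_n$.

### 3.3 Lower bounds

Estimators in this subsection may depend on $a_n$. The first bound holds for every sequence $b_n$.

**Theorem 3.3.** *Let $F_n$ be a vector, of fixed dimension, of polynomials in the data with bounded degree and arbitrary nonrandom coefficients. Suppose that, under [G] with $M^n=0$, $F_n\to^p\theta(c)$ for all $c$ near a positive definite matrix $c_*$.*

*Let $\varphi$ be a real function, $C^\infty$ near $\theta(c_*)$, with $\nabla(\varphi\circ\theta)(c_*)\neq0$. If $\varphi$ is not a polynomial, suppose also that there is $\varepsilon>0$ such that $F_n=\theta(c_*)+O_p(a_n^{-\varepsilon})$ at $c=c_*$ for every concentrated noise.*

*If $\varphi(F_n)=\varphi(\theta(c_*))+O_p(r_n)$ at $c=c_*$ for every concentrated noise, then*
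$$
\liminf_{n\to\infty}a_n^{1/5}r_n>0 .
$$

Taking $\varphi$ to be a coordinate covers all quadratic estimators of $V$ and all quartic estimators of $\Gamma$. General $\varphi$ covers the resulting estimators of $R$ and $\Xi$, subject to the stated conditions.

The second bound concerns all estimators. We use [G] with
$$
c=c(s)=\begin{pmatrix}\cosh s&\sinh s\\ \sinh s&\cosh s\end{pmatrix},\qquad R=\tanh s,\qquad s\in\mathbb R .
$$

**Theorem 3.4.** *(a) Suppose $b_n^{5/2}/a_n\not\to0$. Let $T_n$ be an estimator such that $\sqrt{b_n}(T_n-R)\to^dN(0,v(s))$ for every $s$ and every evenly spread noise, where $v(s)\in(0,\infty)$. Then*
$$
v(s)\ge v_*(1-R^2)^2\qquad\text{for almost every }s .
$$

*(b) Let $M^n=\sqrt{a_n}\,w'$, and let $\vartheta$ be a nonconstant $C^1$ function. No estimator equals $\vartheta(s)+o_p(a_n^{-1/4})$ for every $s$.*

Since $v_*>9/8$, part (a) shows that $b_n^{5/2}/a_n\to0$ is necessary for any estimator to satisfy (1.1) throughout the model, even if [C] is imposed. When $b_n^2/a_n\to0$, the bound is attained by $\hat R$. The corresponding increase in the length of the interval is the factor $\sqrt{8v_*/9}\approx1.38$.

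**Corollary 3.5.** *Consider estimating $V$, or $\Gamma$, with error $O_p(b_n^{-1/2})$ in every model satisfying [A] and [M].*

*(a) Polynomials of bounded degree can do this if and only if $b_n^{5/2}=O(a_n)$.*

*(b) Some estimator can do this if and only if $b_n^2=O(a_n)$.*

## 4 Proof

The letter $K$ denotes constants independent of $n$. We write $x\tilde\otimes y=(xy^\star+yx^\star)/2$ and $\kappa=b^2/a$.

### Proof of Theorem 3.1

In all three parts, $\kappa=O(1)$. By stopping, we may assume that $\mu$, $\sigma$ and the coefficients of $\sigma$ are bounded. We may also assume $\operatorname{tr}\langle M^n\rangle_1\le Ka$, after replacing $M^n$ by $\int1\{\operatorname{tr}\langle M^n\rangle_t\le Ka\}\,dM^n_t$. These changes affect the data and the targets only on an event of arbitrarily small probability, uniformly in $n$.

Rescale time by setting $x(u)=\sqrt b\,X_{u/b}$, $W_u=\sqrt b\,w_{u/b}$ and $\mathcal G_u=\mathcal F_{u/b}$. Then
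$$
dx(u)=b^{-1/2}\mu_{u/b}\,du+\sigma_{u/b}\,dW_u.
$$
With $x_k=x(k)$ and $D_k=x_k-x_{k-1}$, we have
$$
y_k=x_{k-1}+\eta_k+\epsilon_k,\qquad \eta_k=\int_{k-1}^k(k-u)\,dx(u),\qquad \epsilon_k=\frac{b^{3/2}}a\Delta_kM^n .
$$
For $Z\in\{D_k,\eta_k\}$,
$$
|E[Z\mid\mathcal G_{k-1}]|\le Kb^{-1/2},\qquad E[|Z|^4\mid\mathcal G_{k-1}]\le K, \tag{4.1}
$$
while the noise satisfies
$$
E[\epsilon_k\mid\mathcal G_{k-1}]=0,\qquad \sum_kE|\epsilon_k|^2\le Kb\kappa. \tag{4.2}
$$

Let $e_k=x_k-z_k$ be the filtering error. The step of the filter is $d_k=z_k-z_{k-1}=D_k+e_{k-1}-e_k$. Since
$$
e_m=\int_0^m\frac um\,dx(u)-\frac1m\sum_{k\le m}\epsilon_k,
$$
we have $E|e_m|^2\le Km$. The event $\{|e_m|>b^{1/3}\}\in\mathcal G_m$ therefore has vanishing probability. On it we reset $z_m=x_m$, so that $|e_m|\le b^{1/3}$ always. Until the proof of (c), $\tau$ is finite.

We compare $e_k$ with the error of the noiseless linear filter,
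$$
e^0_0=0,\qquad e^0_k=\lambda e^0_{k-1}+D_k-g\eta_k.
$$
As $|\lambda|<1/2$, we have $\sup_kE|e_k^0|^2\le K$.

**Lemma 4.1.** *For large $n$, $\ \sum_{k=m}^bE|e_k-e^0_k|^2\le K(b^{2/3}+b\kappa+b/\tau)$.*

*Proof.* We treat each coordinate separately. Put $\rho_\tau(x)=x^2\min(1,|x|/\tau)$ and $\rho=\rho_1$. Note that $\rho_\tau(x+y)\le8\rho_\tau(x)+8\rho_\tau(y)$. We first show that, for all real $e,\nu,D$ and $d=\psi_1(g(e+\nu))$,
$$
|e-d+D|^3\le|e|^3+3e|e|D-\tfrac15\rho(e)+K\big(\rho(\nu)+|D|^3+D^4\big). \tag{4.3}
$$

Let $S=|e|+|\nu|$, so that $|d|\le2\min(1,S)$. Suppose $|\nu|\le|e|/4$ and, by symmetry, $e\ge0$. Then $g(e+\nu)\in[0.4e,1.6e]$, and hence $|e-d|\le e-\frac25\min(1,e)$. If instead $|\nu|>|e|/4$, then $S\le5|\nu|$ and
$$
|e-d|^3-|e|^3\le3|d|(|e|+|d|)^2\le K\rho(S).
$$
In both cases,
$$
|e-d|^3\le|e|^3-\tfrac25\rho(e)+K\rho(\nu).
$$

Taylor's formula gives
$$
|e-d+D|^3\le|e-d|^3+3e|e|D+K\big(\min(1,S)S|D|+SD^2+|D|^3\big).
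$$
Fix $\delta\in(0,1)$. If $|D|\le\delta\min(1,S)$, each of the first two terms in the parentheses is at most $\delta\rho(S)$. Otherwise each is at most $SD^2/\delta$. Young's inequality, applied separately for $S\le1$ and $S>1$, bounds this by $\delta\rho(S)+K_\delta(|D|^3+D^4)$. A small $\delta$ gives (4.3).

Apply (4.3) to $(e,\nu,D)=(e_{k-1},\eta_k+\epsilon_k,D_k)/\tau$, multiply by $\tau^2$ and take expectations. All terms are finite because the steps are bounded. By (4.1) and the inequality $e^2/\tau\le\rho_\tau(e)+1/\tau$, the term linear in $D_k$ contributes at most $Kb^{-1/2}(E\rho_\tau(e_{k-1})+1/\tau)$. For large $n$, therefore,
$$
\frac{E|e_k|^3}\tau\le\frac{E|e_{k-1}|^3}\tau-\frac1{10}E\rho_\tau(e_{k-1})+K\Big(E\epsilon_k^2+\frac1\tau\Big).
$$
Summing and using $|e_m|^3\le b$, we get $\sum_{k>m}E\rho_\tau(e_{k-1})\le Kb(\kappa+1/\tau)$.

The same bound follows for $\sum_kE\rho_\tau(u_k)$, where $u_k=g(e_{k-1}+\eta_k+\epsilon_k)$. Now $|u-\psi_\tau(u)|^2\le\rho_\tau(u)$, and
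$$
e_k-e^0_k=\lambda(e_{k-1}-e^0_{k-1})-g\epsilon_k+\big(u_k-\psi_\tau(u_k)\big). \tag{4.4}
$$
Since $|\lambda|<1$, this recursion is bounded on $\ell^2$. Its initial value contributes at most $Kb^{2/3}$. ∎

Next, the error $e'_k=z'_k-x_k$ of the backward filter is
$$
e'_k=\sum_{i=k+1}^b\lambda^{i-k-1}\chi_i,\qquad \chi_i=g\eta_i+\lambda D_i+g\epsilon_i\ \ (i<b),\qquad \chi_b=\eta_b+\epsilon_b .
$$
Expanding $\xi_k=(e'_k+e_k+d_k)^\otimes-(e'_k+e_k)^\otimes$ and using $e_k+d_k=e_{k-1}+D_k$, we obtain
$$
\xi_k=D_k^\otimes+2e_{k-1}\tilde\otimes D_k+2d_k\tilde\otimes e'_k+\big(e_{k-1}^\otimes-e_k^\otimes\big). \tag{4.5}
$$
Define
$$
\bar c_k=\int_{k-1}^kc_{u/b}\,du,\qquad
\pi_k=1+E|e_{k-1}|^2+E|e_k|^2+\tau^2\sum_{i>k}|\lambda|^{i-k-1}E|\epsilon_i|^2 .
$$
Under the condition of (a), Lemma 4.1 and (4.2) give $\sum_{k>m}\pi_k\le Kb$.

**Lemma 4.2.** *Let $A_k$ be real and $\mathcal G_{k-1}$-measurable, and zero outside a nonrandom interval $L\subset\{m+1,\dots,b-1\}$. Suppose $|A_k|\le K$ and $|A_{k+1}-A_k|\le K/m$ for all $k$. Then, with $\Pi=\sum_{k\in L}\pi_k$,*
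$$
\sum_kA_k(\xi_k-\bar c_k)=N+B,\qquad E|N|^2\le K\Pi,\qquad E|B|\le K\Pi/m .
$$

*Proof.* The last term of (4.5) sums to $\sum_k(A_{k+1}-A_k)e_k^\otimes$, which we put in $B$.

By Itô's formula, $D_k^\otimes-\bar c_k+2e_{k-1}\tilde\otimes D_k$ has conditional mean at most $Kb^{-1/2}(1+|e_{k-1}|)$ in norm, and second moment at most $K\pi_k$. The weighted conditional means go in $B$ and the martingale differences go in $N$.

The remaining term is
$$
2\sum_is_i\tilde\otimes\chi_i,\qquad s_i=\sum_{k<i}\lambda^{i-k-1}A_kd_k .
$$
Here $s_i$ is $\mathcal G_{i-1}$-measurable, and
$$
|s_i|^2\le K\sum_{k\in L,\,k<i}|\lambda|^{i-k-1}|d_k|^2.
$$
The part containing $\epsilon_i$ is a martingale sum. Its second moment is at most $K\Pi$, because $|d_k|^2\le2\tau^2$. For the other part we use (4.1) and $E|d_k|^2\le K\pi_k$. Its martingale component has second moment at most $K\Pi$. Its conditional means have total $L^1$ norm at most $Kb^{-1/2}\sum_{k\in L}E|d_k|\le K\Pi/m$. ∎

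**Part (a).** Let $c_{[j]}=m^{-1}\sum_k\phi_j(k)\bar c_k$ and $c_{(j)}=c_{(j-1)m/b}$. Lemma 4.2 with $A=\phi_j$ gives $\hat c_j-c_{[j]}=(N_j+B_j)/m$, where
$$
\sum_jE|N_j/m|^2+\sum_jE|B_j/m|\le Kb/m^2\le K.
$$
Thus $\sum_j|\hat c_j-c_{[j]}|^2=O_p(1)$.

The process $c$ is an Itô process with bounded coefficients. So the second moment of $c_{[j]}-c_{(j)}$ and its mean given $\mathcal G_{(j-1)m}$ are both $O(1/m)$. As $J\le Km$, it follows that $\sum_j|\hat c_j-c_{(j)}|^2=O_p(1)$. In particular, replacing $\omega_2$ and $\omega_J$ by $m/b$ changes the estimators by $O_p(1/m)$.

For any polynomial $F$ of degree at most two,
$$
\sum_jF(\hat c_j)=\sum_jF(c_{(j)})+\sum_j\nabla F(c_{(j)})\cdot(c_{[j]}-c_{(j)})+\sum_j\nabla F(c_{(j)})\cdot(\hat c_j-c_{[j]})+O_p(1).
$$
The second sum on the right is $O_p(1)$, as one sees by separating even and odd $j$ and subtracting conditional means. The third is $O_p(\sqrt b/m)=O_p(1)$, by Lemma 4.2 applied to the entries of $A_k=\sum_j\phi_j(k)\nabla F(c_{(j)})$.

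Finally, $(m/b)\sum_jF(c_{(j)})=\int_0^1F(c_t)\,dt+O_p(1/m)$. Indeed, the error on each block has conditional mean $O(m^{-2})$ and second moment $O(m^{-3})$, and the uncovered ends have length $O(1/m)$. Multiplying the display by $m/b$ proves (a).

**Part (b).** Lemma 4.1 and (4.2) now give
$$
\sum_kE|e_k-e_k^0|^2=o(b),\qquad \tau^2\sum_kE|\epsilon_k|^2=o(b). \tag{4.6}
$$
Hence $\Pi=o(b)$ for intervals $L$ of length $O(m)$. By Lemma 4.2, $\hat c_2\to^pc_0$ and $\hat c_J\to^pc_1$.

Put $A_k=\sum_j\phi_j(k)$. The masses of $1-A_k$ at the two ends of $\{1,\dots,b\}$ are $b\omega_2-m-\frac12$ and $b\omega_J-m+\frac12$. The enlarged end weights compensate for them, so
$$
b(\hat V-V)=\sum_kA_k(\xi_k-\bar c_k)+o_p(\sqrt b).
$$

Decompose this sum as in Lemma 4.2. The telescoping part involves $O(m)$ indices with weights $1/m$, so it is $o_p(\sqrt b)$ by (4.6). The part containing $\epsilon_i$ is also $o_p(\sqrt b)$. In the rest, we replace the predictable coefficients $A_i$, $A_ie_{i-1}$ and $s_i$ by $1$, $e^0_{i-1}$ and
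$$
s_i^0=\sum_{k=1}^{i-1}\lambda^{i-k-1}d^0_k,\qquad d^0_k=D_k+e^0_{k-1}-e^0_k=g(e^0_{k-1}+\eta_k).
$$
The mean squares of these changes sum to $o(b)$. By (4.1) and the Cauchy–Schwarz inequality, their effect is $o_p(\sqrt b)$. The special form of $\chi_b$ then contributes $O_p(1)$. We arrive at
$$
\sqrt b(\hat V-V)=\frac2{\sqrt b}\int_0^bH(u)\,\tilde\otimes\,dx(u)+o_p(1), \tag{4.7}
$$
where, for $u=i-1+t$ with $0<t\le1$,
$$
H(u)=x(u)-x_{i-1}+e^0_{i-1}+(1-gt)s_i^0 .
$$

We can write $H(u)=\int_0^u\Lambda(u,v)\,dx(v)$. The scalar kernel $\Lambda$ is nonrandom, does not depend on $n$, and satisfies $\Lambda(u+1,v+1)=\Lambda(u,v)$ and $|\Lambda(u,v)|\le K2^{-(u-v)}$. We claim that
$$
\int_0^1\!\int_{-\infty}^u\Lambda(u,v)^2\,dv\,du=v_*/2. \tag{4.8}
$$

To see this, run the linear recursions in their stationary regime, with $x$ a scalar Wiener process on $\mathbb R$. Then
$$
P_*:=E(e_k^0)^2=\frac{\int_0^1(1-gt)^2dt}{1-\lambda^2}=\frac1{2\sqrt3},\qquad E(d^0_k)^2=g^2\big(P_*+\tfrac13\big)=1 .
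$$
Since $e^0_k+d^0_k=e^0_{k-1}+D_k$ has variance $P_*+1$, the variables $e_k^0$ and $d_k^0$ are uncorrelated. The recursions then show that the $d_k^0$ are orthonormal and that $e^0_k$ is orthogonal to $d^0_l$ for $l\le k$. Thus
$$
EH(u)^2=t+P_*+\frac{(1-gt)^2}{1-\lambda^2}.
$$
Its integral over $t$ is $\frac12+2P_*=v_*/2$, which proves (4.8).

Let $H'(u)=\int_0^u\Lambda(u,v)\sigma_{v/b}\,dW_v$. As $|H-H'|\le Kb^{-1/2}$, we may use $H'$ in (4.7). Let $Q(u)$ denote an entry of $H'(u)$ or of
$$
H'(u)^\otimes-\int_0^u\Lambda(u,v)^2c_{v/b}\,dv.
$$
In either case $Q(u)$ is an Itô integral in $v$ whose integrand has $L^2$ norm at most $K2^{-(u-v)}$. Therefore $|EQ(u)Q(u')|\le K2^{-|u-u'|}$, and $b^{-1}\int_0^{bt}Q(u)\,du\to0$ in $L^2$.

Approximating a bounded càdlàg process $G$ in $L^2(dt\,dP)$ by step processes on fixed grids, we deduce
$$
\frac1b\int_0^{bt}Q(u)G_{u/b}\,du\to^p0. \tag{4.9}
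$$
Taking for $G$ the entries of $\mu$ removes the drift from (4.7). What remains is $Z^n_1$, where
$$
Z^n_t=\frac2{\sqrt b}\int_0^{bt}H'(u)\,\tilde\otimes\,\sigma_{u/b}\,dW_u.
$$
By (4.8), (4.9) and the continuity of $c$, for every $t$,
$$
\langle Z^n,w\rangle_t\to^p0,\qquad \langle Z^n\rangle_t\to^p2v_*\int_0^tf(c_s)\,ds .
$$
For stochastic integrals with respect to $w$, these two properties imply stable convergence to the centered, conditionally Gaussian martingale with the limiting bracket (Jacod [5]). This proves (b).

**Part (c).** Here $b\kappa=O(b^{1/2})$. By (4.1) and (4.2),
$$
|e_m|+\max_k\big(|D_k|+|\eta_k|+|\epsilon_k|\big)=O_p(b^{1/4}).
$$
For the unclipped filter the last term of (4.4) vanishes, so $\max_k|d_k|=O_p(b^{1/4})$. For a large constant $C$, this filter therefore agrees with the one clipped at $\tau=Cb^{1/4}$, outside an event of arbitrarily small probability. Part (a) applies to that level. ∎

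### Proof of Corollary 3.2

The assertions for nonrandom levels follow by the delta method.

For the last assertion, note that $\hat R$ and $\hat\Xi$ are unchanged when the data and the clipping level are multiplied by the same positive number. We have $\Delta_kY^n=ab^{-3/2}y_k$ and $\hat s=ab^{-3/2}(\operatorname{tr}S_n)^{1/2}$. Without noise, $\operatorname{tr}S_n\to^p\frac23\operatorname{tr}V>0$ by [9]. The noise changes $(\operatorname{tr}S_n)^{1/2}$ by $O_p(\sqrt\kappa)=o_p(1)$.

On the scale of $y_k$, the clipping level is thus
$$
\tau_n^{(i)}=\tau_n\,2^{\,i+\lceil\log_2(ab^{-3/2})\rceil}\,b^{3/2}/a
$$
for a tight sequence of random integers $i$. Each fixed $i$ gives a nonrandom level satisfying the conditions of (b). The leading term of (4.7) does not depend on the level. Hence (4.7) and the rates in (a) hold at the random level too. ∎

### Proof of Theorem 3.3

A polynomial $Q$ of degree at most $d$ in Gaussian variables satisfies $EQ^4\le9^d(EQ^2)^2$, by hypercontractivity. The Paley–Zygmund inequality gives
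$$
P\big(|Q|\ge\tfrac12\|Q\|_2\big)\ge\tfrac9{16}9^{-d}.
$$
For such polynomials, $O_p$ and $o_p$ bounds therefore imply the same bounds in $L^2$.

In particular, without noise, $E_cF_n\to\theta(c)$ near $c_*$. These expectations are polynomials of bounded degree in $c$. So $\theta$ is a polynomial there, and the derivatives converge as well.

If $\varphi$ is not a polynomial, replace it by its Taylor polynomial at $\theta(c_*)$ of an order $l\ge1$ with $(l+1)\varepsilon>1/5$. This preserves $\nabla(\varphi\circ\theta)(c_*)$ and adds only $a^{-(l+1)\varepsilon}=o(a^{-1/5})$ to $r_n$. It is thus enough to treat a scalar $F_n$ with $\varphi$ the identity.

Regard $F_n$ as a polynomial in the vector $U$ with coordinates $U_{(k,\alpha)}=\Delta_kY^{n,\alpha}/a$. From now on, $U$ has its noiseless law at $c_*$:
$$
U_{(k,\alpha)}=\frac{X^\alpha_0}b+\int_0^1h_k(u)\,dX^\alpha_u,\qquad h_k(u)=\big|I_k\cap[u,1]\big| .
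$$
Let $\mathcal H_{ij}=E\,\partial_i\partial_jF_n(U)$. We bound this matrix in two ways.

First, fix indices $i=(k,\alpha)$ and $j=(l,\beta)$, possibly equal. Let $\varsigma_n$ have columns $\sqrt{ab}\,1_{I_k}\mathbf e_\alpha$ and $\sqrt{ab}\,1_{I_l}\mathbf e_\beta$, where $\mathbf e$ denotes unit vectors. This noise is concentrated, with $\int|\varsigma_n|^2=2a$. It adds $a^{-1/2}(\zeta_1\mathbf e_i+\zeta_2\mathbf e_j)$ to $U$, where $\zeta_1,\zeta_2$ are independent standard normal variables.

Applying the hypothesis to the worst pair $(i,j)$ for each $n$, we get
$$
\max_{i,j}\big\|F_n\big(U+a^{-1/2}(\zeta_1\mathbf e_i+\zeta_2\mathbf e_j)\big)-\theta(c_*)\big\|_2\le Kr_n .
$$
Averaging over $U$ leaves a polynomial in $(\zeta_1,\zeta_2)$ of bounded degree, with $L^2$ norm at most $Kr_n$. Its coefficient of $\zeta_1\zeta_2$ is $\mathcal H_{ij}/a$. All norms on this finite-dimensional space are equivalent, so
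$$
\max_{i,j}|\mathcal H_{ij}|\le Kar_n. \tag{4.10}
$$

Second, define the matrix kernel
$$
\mathbf G^{\alpha\beta}(u,v)=\sum_{k,l}\mathcal H_{(k,\alpha),(l,\beta)}h_k(u)h_l(v).
$$
The projection of $F_n(U)$ on the second Wiener chaos has kernel $\frac12c_*^{1/2}\mathbf Gc_*^{1/2}$. Zero noise is concentrated, so
$$
\frac12\iint\big|c_*^{1/2}\mathbf G(u,v)c_*^{1/2}\big|^2du\,dv\le\operatorname{Var}F_n(U)\le Kr_n^2. \tag{4.11}
$$

Choose a symmetric direction $\dot c$ in which $\theta$ has derivative $1$ at $c_*$. Let $G=\sum_{\alpha,\beta}\dot c^{\alpha\beta}\mathbf G^{\alpha\beta}$, which is a symmetric kernel. Differentiating a Gaussian expectation with respect to its covariance gives
$$
\int_0^1G(u,u)\,du=2\,\frac d{ds}E_{c_*+s\dot c}F_n\Big|_{s=0}\longrightarrow2. \tag{4.12}
$$
By (4.11), $\|G\|_{L^2}\le Kr_n$. By (4.10) and the identity $\sum_k|h_k(u)-h_k(v)|=|u-v|$,
$$
|G(u,u)-2G(u,v)+G(v,v)|\le Kar_n(u-v)^2 .
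$$

Divide $[0,1]$ into $N$ equal intervals, and let $\mathcal D$ be the union of the corresponding diagonal squares. Its area is $1/N$. Integrating the last inequality over $\mathcal D$ and multiplying by $N/2$ yields
$$
\Big|\int_0^1G(u,u)\,du\Big|\le N\Big|\iint_{\mathcal D}G\Big|+\frac{Kar_n}{N^2}\le Kr_n\Big(\sqrt N+\frac a{N^2}\Big).
$$
With $N=\lceil a^{2/5}\rceil$, the right side is at most $Kr_na^{1/5}$. Comparison with (4.12) completes the proof. ∎

### Proof of Theorem 3.4

Subtract the known contribution of $X_0$ and rotate the plane, so that $c(s)=\operatorname{diag}(e^s,e^{-s})$. We use evenly spread noises with independent coordinates and total brackets $e^{\pm s}\nu_\pm a^2/b^2$.

In each coordinate, the vector $(y_1,y_2-y_1,\dots,y_b-y_{b-1})$ is centered Gaussian with covariance $e^{\pm s}(\mathbf A+\nu_\pm\mathbf B)$. Both matrices are tridiagonal:

- $\mathbf A$ has diagonal $(\frac13,\frac23,\dots,\frac23)$ and off-diagonal entries $\frac16$;
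- $\mathbf B$ has diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$.

Since $\mathbf A\ge\frac16$ and $0\le\mathbf B\le4$, the eigenvalues $\beta_1\le\dots\le\beta_b$ of $\mathbf A^{-1}\mathbf B$ lie in $[0,24]$. Deleting the first row and column leaves two Toeplitz matrices with a common sine eigenbasis. Their generalized eigenvalues are $\beta(\pi j/b)$ for $1\le j<b$, where
$$
\beta(\omega)=\frac{6(1-\cos\omega)}{2+\cos\omega}=\frac{18}{2+\cos\omega}-6 .
$$
By the min–max principle, $\beta_j\le\beta(\pi j/b)\le\beta_{j+1}$. The averages of $(2+\cos\omega)^{-1}$ and $(2+\cos\omega)^{-2}$ over $[0,\pi]$ are $1/\sqrt3$ and $2/(3\sqrt3)$. Hence
$$
\frac1b\sum_j\beta_j\to6(\sqrt3-1),\qquad \frac1b\sum_j\beta_j^2\to36. \tag{4.13}
$$

We also use an observation of Bahadur [2]. Suppose that uniformly bounded measurable functions $p_n$ tend to $0$ pointwise, and that $h_n\to0$. Then $p_n(\cdot+h_n)\to0$ locally in $L^1$. Along a subsequence, therefore, $p_n(s+h_n)\to0$ for almost every $s$.

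**Part (a).** Pass to a subsequence on which $b^{5/2}/a$ is bounded away from zero. Put $h=b^{-1/2}$ and $\iota=(\sqrt3-1)/6$. Let $P_{n,s}$ be the law with $\nu_\pm=h$, and let $Q_{n,s}$ be the law with $\nu_\pm=(1\mp\iota)h$. Both noises are admissible, since their brackets are $O(a^2/b^{5/2})=O(a)$.

After simultaneous diagonalization, the $2b$ variance ratios of $Q_{n,s+h}$ to $P_{n,s}$ are
$$
1+\delta_{j,\pm}=e^{\pm h}\,\frac{1+(1\mp\iota)h\beta_j}{1+h\beta_j}=1\pm h(1-\iota\beta_j)+O(h^2).
$$
By (4.13),
$$
\frac12\sum_{j,\pm}\delta_{j,\pm}^2\to I:=1-(\sqrt3-1)^2=\frac1{v_*}.
$$
Under $P_{n,s}$, the log-likelihood ratio is
$$
\frac12\sum_{j,\pm}\Big\{\frac{\delta_{j,\pm}}{1+\delta_{j,\pm}}\zeta_{j,\pm}^2-\log(1+\delta_{j,\pm})\Big\},
$$
with independent standard normal $\zeta_{j,\pm}$. By Lyapunov's theorem it converges in law to $N(-I/2,I)$.

Apply Bahadur's observation to $p_n(s)=Q_{n,s}(T_n\ge\tanh s)-\frac12$. Along a further subsequence, for almost every $s$, the test $\{T_n\ge\tanh(s+h)\}$ has power tending to $\frac12$ against $Q_{n,s+h}$. By the Neyman–Pearson lemma, its limiting size under $P_{n,s}$ is at least $1-\Phi(\sqrt I)$, where $\Phi$ is the normal distribution function.

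By hypothesis, this limiting size equals $1-\Phi\big((1-R^2)/\sqrt{v(s)}\big)$. Thus $v(s)\ge(1-R^2)^2/I$.

**Part (b).** The covariances are now $e^{\pm s}\mathbf A+\kappa\mathbf B$. Put $h=a^{-1/4}$. The variance ratios between $s+h$ and $s$ are $1+\delta_{j,\pm}$, with
$$
\delta_{j,\pm}=\frac{e^{\pm h}-1}{1+e^{\mp s}\kappa\beta_j}.
$$
Since $\beta(\omega)\ge4\omega^2/\pi^2$, we have $\kappa\beta_{j+1}\ge4j^2/a$. For fixed $s$, it follows that $\sum\delta_{j,\pm}^2\le Kh^2(1+\sqrt a)\le K$. The second moment of the likelihood ratio is $\prod(1-\delta_{j,\pm}^2)^{-1/2}$, which is bounded for large $n$. So the laws at $s+h$ are contiguous to those at $s$.

Suppose $T_n=\vartheta(s)+o_p(h)$ for every $s$. Apply Bahadur's observation to
$$
p_n(s)=E_s\min\big(1,|T_n-\vartheta(s)|/h\big).
$$
Along a subsequence, for almost every $s$, we get $T_n=\vartheta(s+h)+o_p(h)$ under the law at $s+h$. By contiguity, $T_n=\vartheta(s)+o_p(h)$ under the same law. Hence $\vartheta'=0$ almost everywhere, a contradiction. ∎

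### Proof of Corollary 3.5

Part (a) follows from Theorem 3.1(c) and from Theorem 3.3 with $\theta(c)=c^{11}$ or $(c^{11})^2$.

In (b), sufficiency is Theorem 3.1(a) with $\tau=1$. If $b^2/a$ is unbounded, then $b^{-1/2}=o(a^{-1/4})$ along a subsequence. Theorem 3.4(b), with $\vartheta(s)=\cosh s$ or $\cosh^2s$, excludes this rate. ∎

## 5 Example

We take $a_n=b_n^r$, the design used in the simulations of [8], and let $2<r<3$. Under [G], let the noise act on the first coordinate in a single interior interval, with $\Delta_kM^{n,1}=\sqrt{a_n}\,\zeta$.

Write $\Delta y_l=y^1_l-y^1_{l-1}$. The first estimator of [8] for the $(1,1),(1,1)$ entry of $\Gamma$ is
$$
\frac9{8b}\Big\{\sum_l(\Delta y_l)^4-\sum_l(\Delta y_l)^2(\Delta y_{l+2})^2\Big\}.
$$
The noise adds $b^{(3-r)/2}\zeta$ to $\Delta y_k$ and subtracts it from $\Delta y_{k+1}$. It therefore shifts the estimator by
$$
b^{5-2r}\big(\tfrac94\zeta^4+o_p(1)\big).
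$$
So this estimator loses the rate $b^{-1/2}$ for $r<11/4$ and is inconsistent for $r\le5/2$.

The unclipped $\hat\Gamma$ keeps the rate down to $r=5/2$, and by Theorem 3.3 no polynomial of bounded degree goes further for all concentrated noises. With $\tau_n=1$, the clipped $\hat\Gamma$ keeps the rate down to $r=2$, and by Theorem 3.4 no estimator goes further under [M]. With $\tau_n=\log b_n$, the interval (3.1) has asymptotically exact coverage for every $r>2$.

## References

[1] Y. Aït-Sahalia, P. A. Mykland and L. Zhang. How often to sample a continuous-time process in the presence of market microstructure noise. *Rev. Financ. Stud.* 18 (2005).

[2] R. R. Bahadur. On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* 35 (1964).

[3] T. T. Cai and M. G. Low. Nonquadratic estimators of a quadratic functional. *Ann. Statist.* 33 (2005).

[4] A. Gloter and J. Jacod. Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5 (2001).

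[5] J. Jacod. On continuous conditional Gaussian martingales and stable convergence in law. *Séminaire de Probabilités XXXI*, Springer (1997).

[6] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij and M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119 (2009).

[7] J. Jacod and M. Rosenbaum. Quarticity and other functionals of volatility: efficient estimation. *Ann. Statist.* 41 (2013).

[8] A. Kimura. Confidence interval for correlation estimator between latent processes. arXiv preprint (October 2017).

[9] A. Kimura and N. Yoshida. Estimation of correlation between latent processes. In *Advanced Modelling in Mathematical Finance*, Springer (2016).

[10] W. Liu, Y. Chitour and E. Sontag. On finite-gain stabilizability of linear systems subject to input saturation. *SIAM J. Control Optim.* 34 (1996).

[11] C. J. Masreliez and R. D. Martin. Robust Bayesian estimation for the linear model and robustifying the Kalman filter. *IEEE Trans. Automat. Control* 22 (1977).

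[12] P. A. Mykland and L. Zhang. Between data cleaning and inference: pre-averaging and robust estimators of the efficient price. *J. Econometrics* 194 (2016).

[13] M. Shin, D. Kim and J. Fan. Adaptive robust large volatility matrix estimation based on high-frequency financial data. arXiv:2102.12752.

[14] E. A. Stoltenberg, P. A. Mykland and L. Zhang. A CLT for second difference estimators with an application to volatility and intensity. *Ann. Statist.* 50 (2022); arXiv:1903.09873.

[15] L. Zhang, P. A. Mykland and Y. Aït-Sahalia. A tale of two time scales: determining integrated volatility with noisy high-frequency data. *J. Amer. Statist. Assoc.* 100 (2005).

[16] B. Zhou. High-frequency data and volatility in foreign-exchange rates. *J. Bus. Econom. Statist.* 14 (1996).
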